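# A sharp convexity threshold for the limited memory Quasi-Newton method in multi-objective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limited memory Quasi-Newton method of Lapucci and Mansueto, which is known to converge R-linearly when all the objectives are twice continuously differentiable and strongly convex. For smooth convex problems with a bounded initial level set, we prove that the unmodified method converges to a Pareto optimal point whenever the objectives are uniformly convex of some order $p<4$. The number 4 cannot be improved: for every memory size, there is a run with Wolfe steps that converges to a non-stationary point of a planar problem made of a convex quartic and a strongly convex quadratic. For $p<4$ we give explicit rates, with iteration bounds that do not involve the dimension and are polynomial in the memory size. Convergence remains R-linear if a second-order condition holds at the limit point. Finally, a small change in the stored vectors gives an $O(1/k)$ rate in a merit function with no uniform convexity assumption.

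**Keywords** Multi-objective optimization · Quasi-Newton methods · Limited memory · Uniform convexity

**Mathematics Subject Classification** 90C25 · 90C29 · 90C53

## 1 Introduction

Descent methods for Multi-Objective Optimization (MOO) improve all the objectives at each iteration, without weights fixed in advance. Steepest descent [5], Newton [4], conjugate gradient [10] and Quasi-Newton [1, 15] methods all have versions of this kind.

For large problems, Lapucci and Mansueto [7] introduced an extension of L-BFGS. Following Ansary and Panda [1], it uses one matrix for all the objectives. Their main result [7, Propositions 4 and 5] is R-linear convergence to a Pareto optimal point, provided that the initial level set is convex and that $aI\preceq\nabla^2f_j\preceq bI$ on it for every objective, with $a>0$. As in the scalar analysis of Liu and Nocedal [8], the proof bounds the condition number of every approximation matrix. This step needs strong convexity, and the bound is exponential in the memory size.

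Weaker assumptions have been handled by changing the algorithm. Examples in MOO are the corrected BFGS updates of [16, 19] and the diagonal method of [9]. In scalar optimization, Mannel [11] globalizes L-BFGS by cautious updating. For unmodified, full memory, scalar BFGS, smooth convexity and a bounded level set are enough by Powell's theorem [14], and explicit rates were recently obtained by Ding, Jin, Yang and Zhou [3]. None of these results covers the method of [7].

In this work we determine how much uniform convexity that method needs. Strong convexity is uniform convexity of order $p=2$. For smooth convex problems with a bounded initial level set (Assumption 1), we prove the following.

- (i) If the objectives are uniformly convex of order $p\in[2,4)$, the unmodified method converges to a Pareto optimal point at an explicit rate. For $p=2$, the iteration bound is linear in the memory size. These facts follow from a more general condition, which only compares the curvatures of the objectives with each other.
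- (ii) In the same setting, convergence is R-linear if the objectives are twice continuously differentiable near the limit and every weighted sum that is stationary at the limit has a positive definite Hessian there. This contains the result of [7].
- (iii) For $p=4$ and every memory size, the method can converge to a non-stationary point, already with two polynomial objectives in two variables.
- (iv) If the weights in the stored gradient differences are kept away from zero, a merit function decreases as $O(1/k)$ under Assumption 1 alone.

Unequal curvatures are known to slow down multi-objective methods [2]. Here they can destroy convergence, because the line search may be stopped by one objective while the matrix learns the curvature of another.

Our analysis uses Powell's idea [14] of following determinants along the whole run, together with an estimate for the effect of discarding a pair. The passage from a product bound to rates, by the arithmetic-geometric mean (AM-GM) inequality and telescoping, follows [3, 6].

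The paper is structured as follows. Sections 2 and 3 recall the basic notions and the algorithm. Section 4 proves (i) and (ii), Sect. 5 deals with (iii) and (iv), and Sect. 6 concludes. Two proofs are given in the appendices.

## 2 Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T,$$

with $F$ continuously differentiable. Inequalities between vectors are componentwise, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We denote by $S$ the unit simplex of $\mathbb R^m$ and set

$$f_\lambda=\sum_{j=1}^m\lambda_jf_j\quad(\lambda\in S),\qquad \mathcal D(x,d)=\max_j\nabla f_j(x)^Td .$$

**Definition 1** A point $x$ is *Pareto optimal* if no $y$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. It is *weakly Pareto optimal* if no $y$ satisfies $F(y)<F(x)$. It is *Pareto-stationary* if $\nabla f_\lambda(x)=0$ for some $\lambda\in S$ or, equivalently, if $\mathcal D(x,d)\ge0$ for all $d$.

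Weakly Pareto optimal points are Pareto-stationary [4, Theorem 3.1]. We measure progress by the merit function of Tanabe, Fukuda and Yamashita [18],

$$\Delta(x)=\sup_{z\in\mathbb R^n}\ \min_j\,[f_j(x)-f_j(z)].$$

It is nonnegative and vanishes exactly at the weakly Pareto optimal points. By its definition, for $t\ge0$,

$$F(y)\le F(x)-t\mathbf 1\ \Longrightarrow\ \Delta(y)\le\Delta(x)-t. \tag{1}$$

The curvature of $f_j$ between two points is measured by

$$c_j(x,y)=(\nabla f_j(x)-\nabla f_j(y))^T(x-y).$$

**Definition 2** Let $p\ge2$. We call $F$ *$p$-uniformly convex* on a convex set, with constant $a>0$, if $c_j(x,y)\ge a\|x-y\|^p$ for all $j$ and all $x,y$ in the set.

On a bounded set, this condition becomes weaker as $p$ grows. The standard example is $\sum_i|x_i|^p$.

## 3 The limited memory Quasi-Newton method

For a pair $(s_i,u_i)$ with $s_i^Tu_i>0$, the inverse BFGS update is

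$$\mathcal U_i(X)=\Big(I-\frac{s_iu_i^T}{s_i^Tu_i}\Big)X\Big(I-\frac{u_is_i^T}{s_i^Tu_i}\Big)+\frac{s_is_i^T}{s_i^Tu_i}.$$

If $X\succ0$ and $B=X^{-1}$, then $\mathcal U_i(X)\succ0$ and [13, Chapter 6]

$$\mathcal U_i(X)^{-1}=B-\frac{Bs_is_i^TB}{s_i^TBs_i}+\frac{u_iu_i^T}{s_i^Tu_i},\qquad \det\mathcal U_i(X)=\frac{s_i^TBs_i}{s_i^Tu_i}\det X. \tag{2}$$

Given a fixed $H^0\succ0$ and a memory size $M\ge1$, the method uses the matrices

$$H^k=\mathcal U_{k-1}\circ\dots\circ\mathcal U_{\max\{0,k-M\}}(H^0),\qquad B^k=(H^k)^{-1}. \tag{3}$$

In practice, $H^k$ is applied through a two-loop recursion and is never formed.

---

**Algorithm 1** Limited memory Quasi-Newton method [7]

**Require:** $x_0\in\mathbb R^n$, $\gamma\in(0,1/2)$, $\sigma\in(\gamma,1)$, $H^0\succ0$, $M\ge1$.

For $k=0,1,2,\dots$:

1. Choose $\lambda^k\in\arg\min_{\lambda\in S}\nabla f_\lambda(x_k)^TH^k\nabla f_\lambda(x_k)$.
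2. Set $g_k=\nabla f_{\lambda^k}(x_k)$ and $d_k=-H^kg_k$. Stop if $g_k=0$.
3. Trying the unit step first, find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies the Wolfe conditions
$$F(x_{k+1})\le F(x_k)+\mathbf 1\gamma\alpha_k\mathcal D(x_k,d_k), \tag{4}$$
$$\mathcal D(x_{k+1},d_k)\ge\sigma\mathcal D(x_k,d_k). \tag{5}$$
4. Store $s_k=x_{k+1}-x_k$ and $u_k=\nabla f_{\lambda^k}(x_{k+1})-\nabla f_{\lambda^k}(x_k)$, keeping the last $M$ pairs.

---

The algorithm in [7] has a separate rule for the case $s_k^Tu_k\le0$, which occurs in none of the runs considered here. A Wolfe step exists when the level set of $x_k$ is bounded, by the proof of [7, Proposition 2]. The algorithm stops only at a Pareto-stationary point, so we consider infinite runs.

The optimality of $\lambda^k$ gives $(\nabla f_j(x_k)-g_k)^TH^kg_k\ge0$ for all $j$. The $\lambda^k$-weighted sum of these numbers is zero, so $\mathcal D(x_k,d_k)=-g_k^TH^kg_k$. Therefore

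$$\delta_k:=-\mathcal D(x_k,s_k)=-g_k^Ts_k>0,\qquad s_k^TB^ks_k=\frac{\delta_k^2}{g_k^TH^kg_k}. \tag{6}$$

## 4 Convergence analysis

Let $\mathcal L=\{x\mid F(x)\le F(x_0)\}$. We make two assumptions.

**Assumption 1** The set $\mathcal L$ is convex and bounded, and there is $b>0$ such that

$$\|\nabla f_j(x)-\nabla f_j(y)\|^2\le b\,c_j(x,y)\qquad\forall j,\ \forall x,y\in\mathcal L .$$

**Assumption 2** There is a nondecreasing function $\chi:(0,\infty)\to(0,\infty)$, with $\chi(t)/t^2\to\infty$ as $t\downarrow0$, such that

$$\min_jc_j(x,y)\ge\chi\big(\max_jc_j(x,y)\big)$$

for all $x,y\in\mathcal L$ for which the maximum is positive.

**Remark 1** The inequality in Assumption 1 holds for convex functions on $\mathbb R^n$ with $b$-Lipschitz gradients [12, Theorem 2.1.5]. Averaging the Hessian along a segment shows that it also holds for $C^2$ functions with $0\preceq\nabla^2f_j\preceq bI$ on the convex set $\mathcal L$. Conversely, Assumption 1 implies that, on $\mathcal L$, each $f_j$ is convex, $\nabla f_j$ is $b$-Lipschitz and $c_j(x,y)\le b\|x-y\|^2$.

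**Remark 2** Under Assumption 1, if $F$ is $p$-uniformly convex on $\mathcal L$ with $p<4$, then Assumption 2 holds with

$$\chi(t)=a\,(t/b)^{p/2}. \tag{7}$$

The hypotheses of [7] give both assumptions, with $p=2$. Assumption 2 can also hold without any strict convexity. For instance, it holds with a linear $\chi$ if $f_j=\sum_lw_{jl}\psi_l$ for finitely many differentiable convex functions $\psi_l$ and weights $w_{jl}>0$.

**Notation:** We write $R$ for the diameter of $\mathcal L$, and

$$\Delta_k=\Delta(x_k),\qquad \Gamma=1+b\|H^0\|,\qquad \Lambda=\|B^0\|+Mb,\qquad p'=\frac p{p-1}.$$

The analysis rests on three lemmas. The first concerns the merit function.

**Lemma 1** *Let Assumption 1 hold, $x\in\mathcal L$ and $\lambda\in S$. Then*

$$\Delta(x)\le\max\{f_\lambda(x)-f_\lambda(z)\mid F(z)\le F(x)\}\le R\|\nabla f_\lambda(x)\|. \tag{8}$$

*If $F$ is also $p$-uniformly convex on $\mathcal L$ and $F(y)\le F(x)$, then*

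$$\frac ap\Big(\frac{\|x-y\|}2\Big)^p\le\Delta(x)\le\frac{\|\nabla f_\lambda(x)\|^{p'}}{p'\,a^{1/(p-1)}}. \tag{9}$$

**Proof** See Appendix A. □

**Lemma 2** *Let Assumptions 1 and 2 hold. Then, for all $k$, we have $x_k\in\mathcal L$, $H^k\succ0$ and*

$$\Delta_k-\Delta_{k+1}\ge\gamma\delta_k, \tag{10}$$

$$b\|s_k\|^2\ge\max_jc_j(x_{k+1},x_k)\ge(1-\sigma)\delta_k, \tag{11}$$

$$s_k^Tu_k\ge\chi((1-\sigma)\delta_k)>0,\qquad\|u_k\|^2\le b\,s_k^Tu_k. \tag{12}$$

**Proof** Assume by induction that $x_k\in\mathcal L$ and $H^k\succ0$, so that (6) holds. By (4) and (1), we get $x_{k+1}\in\mathcal L$ and (10).

By (5), some $j$ satisfies $\nabla f_j(x_{k+1})^Ts_k\ge-\sigma\delta_k$, while $\nabla f_j(x_k)^Ts_k\le-\delta_k$. Together with Remark 1, this proves (11).

Since $s_k^Tu_k=\sum_j\lambda_j^kc_j(x_{k+1},x_k)$, the first part of (12) follows from (11) and Assumption 2. The second follows from the convexity of $\|\cdot\|^2$ and Assumption 1. In particular, $H^{k+1}\succ0$. □

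The next lemma replaces the uniform condition number bound used in [7]. Its proof shows that discarding the oldest pair multiplies the determinant by at most $\Gamma$, however ill-conditioned the matrices are.

**Lemma 3** *Let the pairs $(s_i,u_i)$ satisfy $s_i^Tu_i>0$ and $\|u_i\|^2\le b\,s_i^Tu_i$. Then the matrices (3) satisfy, for all $k$,*

$$B^k\preceq\Lambda I,\qquad\prod_{i=0}^{k-1}\frac{s_i^TB^is_i}{s_i^Tu_i}\ge\Gamma^{-k}.$$

**Proof** Let $v_i=u_i/\sqrt{s_i^Tu_i}$, so that $\|v_i\|^2\le b$. By (2),

$$B^k\preceq B^0+\sum_{i=\max\{0,k-M\}}^{k-1}v_iv_i^T\preceq\Lambda I .$$

Adding $v_iv_i^T$ to a matrix $Y\succeq B^0$ multiplies its determinant by $1+v_i^TY^{-1}v_i\le\Gamma$. Hence

$$\det H^k\ge\Gamma^{-\min\{k,M\}}\det H^0. \tag{13}$$

For $i<M$ we have $H^{i+1}=\mathcal U_i(H^i)$. We claim that

$$\det H^{i+1}\le\Gamma\det\mathcal U_i(H^i)\qquad\text{for } i\ge M. \tag{14}$$

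Let $\Phi=\mathcal U_i\circ\dots\circ\mathcal U_{i-M+1}$. This map has the form $\Phi(X)=PXP^T+Q$ with $Q\succeq0$, and it preserves positive definiteness. Moreover,

$$H^{i+1}=\Phi(H^0),\qquad\mathcal U_i(H^i)=\Phi(\mathcal U_{i-M}(H^0)).$$

Set $v=v_{i-M}$, $t=v^TH^0v\le\Gamma-1$ and $Z=(B^0+vv^T)^{-1}$. By (2), $Z\preceq\mathcal U_{i-M}(H^0)$, and therefore $\Phi(Z)\preceq\mathcal U_i(H^i)$.

The Sherman–Morrison formula gives $H^0=Z+ww^T$ with $w=H^0v/\sqrt{1+t}$. Since $w^TZ^{-1}w=(t+t^2)/(1+t)=t$, we have $ww^T\preceq tZ$. Thus $(Pw)(Pw)^T\preceq t\,\Phi(Z)$, that is, $(Pw)^T\Phi(Z)^{-1}Pw\le t$. It follows that

$$\det H^{i+1}=\det\big(\Phi(Z)+(Pw)(Pw)^T\big)\le(1+t)\det\Phi(Z)\le\Gamma\det\mathcal U_i(H^i),$$

which is (14).

Using (14) and the determinant formula in (2) repeatedly, we obtain

$$\det H^k\le\Gamma^{\max\{0,k-M\}}\det H^0\prod_{i=0}^{k-1}\frac{s_i^TB^is_i}{s_i^Tu_i}.$$

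Comparison with (13) completes the proof. □

Since $g_i^TH^ig_i\ge\|g_i\|^2/\Lambda$, Lemmas 2 and 3 and equation (6) give the basic estimate

$$\prod_{i=0}^{k-1}T_i\ge(\Gamma\Lambda)^{-k},\qquad\text{where }\ T_i=\frac{\delta_i^2}{\|g_i\|^2\,s_i^Tu_i}. \tag{15}$$

The number 4 can already be seen here. By (11), the numerator of $T_i$ is $O(\|s_i\|^4)$, whereas uniform convexity gives $s_i^Tu_i\ge a\|s_i\|^p$.

**Proposition 1** *Let Assumptions 1 and 2 hold, and let $\{x_k\}$ be generated by Algorithm 1. Then $\Delta_k\to0$ and every cluster point is weakly Pareto optimal. If the objectives are also strictly convex on $\mathcal L$, then $\{x_k\}$ converges to a Pareto optimal point.*

**Proof** By (10), $\{\Delta_k\}$ decreases and $\delta_k\to0$. Suppose that $\Delta_k\ge\bar\Delta>0$ for all $k$. Then $\|g_k\|\ge\bar\Delta/R$ by (8), and (12) gives

$$T_k\le\frac{R^2}{\bar\Delta^2}\,\frac{\delta_k^2}{\chi((1-\sigma)\delta_k)}\to0 .$$

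This contradicts (15), so $\Delta_k\to0$.

If $x^*$ is a cluster point, then $F(x_k)$ decreases to $F(x^*)$. By (1), $\Delta(x^*)\le\Delta_k$ for all $k$, so $\Delta(x^*)=0$.

Now assume strict convexity. If some $y\ne x^*$ had $F(y)\le F(x^*)$, the midpoint of $y$ and $x^*$ would be strictly better than $x^*$ in every objective, which is impossible. Hence $x^*$ is Pareto optimal and is the only cluster point of the bounded sequence $\{x_k\}$. □

We now turn to rates.

**Proposition 2** *Let Assumptions 1 and 2 hold with $\chi(t)=\mu t^\nu$, where $\mu>0$ and $\nu\in[1,2)$. Set*

$$\vartheta=\frac2{2-\nu},\qquad C=\gamma\Big(\frac{\mu(1-\sigma)^\nu}{\Gamma\Lambda}\Big)^{\vartheta/2}.$$

*Then Algorithm 1 satisfies the following bounds for all $k\ge1$.*

*(i) With no further assumption,*

$$\Delta_k\le\Big(\frac{R^\vartheta}{(\vartheta-1)Ck}\Big)^{(2-\nu)/\nu}.$$

*(ii) If $F$ is $p$-uniformly convex on $\mathcal L$ with $2<p<4$, and $\chi$ is given by (7), then*

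$$\Delta_k\le(\beta C_pk)^{-1/\beta},\qquad\beta=\frac{p^2-4}{p(4-p)},\qquad C_p=C\,a^{\vartheta/p}(p')^{\vartheta/p'}.$$

*Consequently, the limit $x^*$ satisfies $\|x_k-x^*\|=O\big(k^{-(4-p)/(p^2-4)}\big)$.*

*(iii) If $F$ is $2$-uniformly convex on $\mathcal L$, then the limit $x^*$ satisfies*

$$\frac a8\|x_k-x^*\|^2\le\Delta_k\le\Delta_0\exp\Big(-\frac{2\gamma(1-\sigma)a^2}{b\,\Gamma\Lambda}\,k\Big).$$

**Proof** By (12),

$$T_i\le\frac1{\mu(1-\sigma)^\nu}\Big(\frac{\delta_i}{\|g_i\|^\vartheta}\Big)^{2-\nu}. \tag{16}$$

From (10), the AM-GM inequality, (16) and (15), we get

$$\sum_{i=0}^{k-1}\frac{\Delta_i-\Delta_{i+1}}{\|g_i\|^\vartheta}\ge\gamma k\Big(\prod_{i=0}^{k-1}\frac{\delta_i}{\|g_i\|^\vartheta}\Big)^{1/k}\ge Ck. \tag{17}$$

The numbers $\Delta_i$ are positive and decreasing by (10). Thus, for any $q\ge1$,

$$\sum_{i=0}^{k-1}\frac{\Delta_i-\Delta_{i+1}}{\Delta_i^q}\le\int_{\Delta_k}^{\Delta_0}\frac{dt}{t^q}. \tag{18}$$

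The integral is at most $\Delta_k^{1-q}/(q-1)$ if $q>1$, and it equals $\log(\Delta_0/\Delta_k)$ if $q=1$.

For (i), we insert $\|g_i\|\ge\Delta_i/R$ in (17) and apply (18) with $q=\vartheta$.

For (ii) and (iii), we take $\chi$ from (7), so that $\vartheta=4/(4-p)$. By (9), $\|g_i\|\ge a^{1/p}(p'\Delta_i)^{1/p'}$. Hence, for $q=\vartheta/p'=1+\beta$, the sum in (18) is at least $C_pk$. This gives the bound on $\Delta_k$ in (ii). When $p=2$, we have $q=1$ and $C_2=2\gamma(1-\sigma)a^2/(b\Gamma\Lambda)$, which gives the bound in (iii). The estimates on $\|x_k-x^*\|$ follow from (9) with $y=x^*$. □

**Remark 3** With $H^0=I/b$ we have $\Gamma\Lambda=2(M+1)b$. In the strongly convex case, we then get $\Delta_k\le\epsilon\Delta_0$ as soon as

$$k\ge\frac{M+1}{\gamma(1-\sigma)}\Big(\frac ba\Big)^2\log\frac1\epsilon .$$

The corresponding bound from [7, Lemma 8 and Proposition 5] depends on $n$ and grows at least exponentially with $M$.

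Next, we recover the whole conclusion of [7] when only certain weighted sums are strongly convex, and only near the limit.

**Proposition 3** *Let Assumptions 1 and 2 hold with $\chi(t)=\mu t^\nu$, $\nu\in[1,2)$, and let $x^*$ be a cluster point of the sequence generated by Algorithm 1. Assume that $F$ is twice continuously differentiable near $x^*$ and that*

$$\lambda\in S,\quad\nabla f_\lambda(x^*)=0\quad\Longrightarrow\quad\nabla^2f_\lambda(x^*)\succ0. \tag{19}$$

*Then $x^*$ is Pareto optimal and $\{x_k\}$ converges to it R-linearly. In particular, $\sum_k\|x_k-x^*\|<\infty$.*

**Proof** Since $F(x^*)\le F(x_1)<F(x_0)$, the point $x^*$ is interior to $\mathcal L$. By (19), the maximum of $\|\nabla f_\lambda(x^*)\|$ and the least eigenvalue of $\nabla^2f_\lambda(x^*)$ is positive on the compact set $S$. By continuity, there are $\varepsilon>0$ and a closed ball $U\subseteq\mathcal L$, with center $x^*$ and radius $\varrho\in(0,\varepsilon/b]$, such that every $\lambda\in S$ satisfies at least one of

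$$\text{(A)}\quad\nabla^2f_\lambda\succeq\varepsilon I\ \text{ on }U,\qquad\qquad\text{(B)}\quad\|\nabla f_\lambda\|\ge\varepsilon\ \text{ on }U.$$

By Proposition 1, $x^*$ is Pareto-stationary, so $\nabla f_{\lambda^*}(x^*)=0$ for some $\lambda^*\in S$. This $\lambda^*$ satisfies (A), so $x^*$ is the unique minimizer of the convex function $f_{\lambda^*}$ on $\mathcal L$. Therefore $F(y)\le F(x^*)$ implies $y=x^*$, and $x^*$ is Pareto optimal. The nested compact sets $\mathcal L_k=\{x\mid F(x)\le F(x_k)\}$ then have intersection $\{x^*\}$. Thus $x_k\to x^*$, and $\mathcal L_k\subseteq U$ for large $k$.

Consider such a $k$. If $\lambda^k$ satisfies (A), then (11) and the first inequality of (8) give

$$s_k^Tu_k\ge\varepsilon\|s_k\|^2\ge\frac{\varepsilon(1-\sigma)}b\,\delta_k,\qquad\|g_k\|^2\ge2\varepsilon\Delta_k. \tag{20}$$

In this case $T_k$ is at most a constant times $\delta_k/\Delta_k$. If $\lambda^k$ satisfies (B), then $T_k$ is at most a constant times $\delta_k^{2-\nu}$, by (16). We have $\delta_k/\Delta_k\le1/\gamma$, $\Delta_k\le\Delta_0$ and $0<2-\nu\le1$. Hence, in both cases,

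$$T_k\le C'(\delta_k/\Delta_k)^{2-\nu}$$

for a constant $C'$. After enlarging $C'$, this holds for every $k\ge0$. By (15) and the AM-GM inequality, $\sum_{i<k}\delta_i/\Delta_i\ge ck$ with $c=(C'\Gamma\Lambda)^{-1/(2-\nu)}$. Then (10) and (18) give

$$\Delta_k\le\Delta_0e^{-\gamma ck}.$$

It remains to estimate $\|x_k-x^*\|$ for large $k$. The function $f_\lambda(x_k)-f_\lambda(z)$ is continuous on the compact convex set $S\times U$, linear in $\lambda$ and concave in $z$. By the minimax theorem [17], there is $\lambda\in S$, depending on $k$, with

$$f_\lambda(x_k)-f_\lambda(z)\le\Delta_k\qquad\forall z\in U.$$

Note also that $f_\lambda(x^*)\le f_\lambda(x_k)$. If $\lambda$ satisfied (B), the choice $z=x^*-\varrho\nabla f_\lambda(x^*)/\|\nabla f_\lambda(x^*)\|$ would give $\Delta_k\ge\varrho\varepsilon-b\varrho^2/2\ge\varrho\varepsilon/2$, which is false for large $k$. So $\lambda$ satisfies (A), and the choice $z=(x_k+x^*)/2$ gives $\varepsilon\|x_k-x^*\|^2/8\le\Delta_k$. □

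**Remark 4** Take $f_1(x)=\|x-\bar x\|^2$ and $f_2(x)=\sum_i|x_i|^3$. The Hessian of $f_2$ is singular on every coordinate hyperplane, so the result of [7] does not apply when $\mathcal L$ meets one of them. Proposition 1 gives convergence from every starting point. Proposition 3 gives an R-linear rate whenever the limit is not the origin, since $\lambda_1>0$ in (19) in that case.

## 5 Sharpness of the assumptions

### 5.1 A polynomial counterexample

The next result shows that Proposition 1 fails at $p=4$, even for polynomials.

**Proposition 4** *For every $M\ge1$ there are $K>0$, $x_0\in\mathbb R^2$ and $H^0\succ0$ with the following property. For all $\gamma\in(0,1/2)$ and $\sigma\in(\gamma,1)$, Algorithm 1 applied to*

$$f_1(t,z)=\frac{t^2}2+\frac{z^4}4,\qquad f_2(t,z)=\frac{t^2}2+\frac{Kz^2}2 \tag{21}$$

*has an infinite run converging to a point that is not Pareto-stationary. At every iteration of this run, $s_k^Tu_k>0$, $\alpha_k\le2/9$, and all step sizes $\alpha\ge3\alpha_k$ violate (4).*

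**Proof** See Appendix B. □

Problem (21) satisfies Assumption 1 by Remark 1. It is $4$-uniformly convex on bounded sets, because $(z^3-\bar z^3)(z-\bar z)\ge(z-\bar z)^4/4$. As in Remark 2, the inequality in Assumption 2 then holds with $\chi(t)=\mu t^2$ for some $\mu>0$. So the requirement $\chi(t)/t^2\to\infty$ cannot be relaxed to a positive lower bound on $\chi(t)/t^2$. Together with Proposition 1, this gives the exact threshold.

**Corollary 1** *Fix $p\ge2$, $M\ge1$, $\gamma\in(0,1/2)$ and $\sigma\in(\gamma,1)$. The following statements are equivalent:*

- *(i) $p<4$;*
- *(ii) for every $F$ and $x_0$ such that Assumption 1 holds and $F$ is $p$-uniformly convex on $\mathcal L$, and for every $H^0\succ0$, every infinite run of Algorithm 1 converges to a Pareto optimal point.*

**Remark 5** Write $H^0=GG^T$. The change of variables $x=G\tilde x$ turns the run of Proposition 4 into a run with $H^0=I$, again on a convex quartic and a strongly convex quadratic.

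The steps are also possible outputs of the line search [7, Algorithm 3] with safeguard parameter $2/3$. While (4) fails, that procedure may multiply the trial step by any factor in $[1/3,2/3]$. The number $3\alpha_k\le2/3$ is a product of such factors, and a final factor $1/3$ gives $\alpha_k$.

### 5.2 A variant for general convex problems

In the run of Proposition 4, condition (5) is met through $f_2$, while $u_k$ depends only on $f_1$. This suggests fixing $\tau\in(0,1)$ and replacing $u_k$ in Step 4 by

$$u_k=\sum_{j=1}^m\Big((1-\tau)\lambda_j^k+\frac\tau m\Big)\big[\nabla f_j(x_{k+1})-\nabla f_j(x_k)\big]. \tag{22}$$

No additional evaluations or storage are needed.

**Proposition 5** *Let Assumption 1 hold and let Algorithm 1 use (22). Then Propositions 1 and 3 hold without Assumption 2, and*

$$\Delta_k\le\frac{m\,\Gamma\Lambda R^2}{\gamma\tau(1-\sigma)\,k}\qquad\forall k\ge1 .$$

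**Proof** The proofs of (10) and (11) are unchanged. The weights in (22) belong to $S$ and are at least $\tau/m$, and all the $c_j$ are nonnegative. Hence (12) holds with $\chi(t)=\tau t/m$.

After Lemma 2, Assumption 2 and the definition of $u_k$ were used only through (12) and the lower bound on $s_k^Tu_k$ in (20). The latter remains true with an additional factor $1-\tau$. The proofs of Propositions 1, 2(i) and 3 therefore apply with $\nu=1$ and $\mu=\tau/m$. □

## 6 Conclusions

For smooth problems with a bounded level set, uniform convexity of order $p$ guarantees convergence of the method of Lapucci and Mansueto exactly when $p<4$. In that range we obtained explicit rates, and R-linear convergence under a second-order condition at the limit. The threshold is an effect of having several objectives, since Assumption 2 is automatic for $m=1$. The modification (22) removes it.

We do not claim that the rates in Proposition 2 are optimal. Moreover, the counterexample concerns the Wolfe conditions (4)–(5) used in [7], and it does not settle the threshold for strong Wolfe or exact line searches.

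## A Proof of Lemma 1

The choice $z=x$ gives the value zero in the definition of $\Delta(x)$. The supremum may therefore be restricted to the compact set $\{z\mid F(z)\le F(x)\}\subseteq\mathcal L$. On this set,

$$\min_j[f_j(x)-f_j(z)]\le f_\lambda(x)-f_\lambda(z)\le\nabla f_\lambda(x)^T(x-z),$$

which proves (8).

Under uniform convexity, for all $z,z'\in\mathcal L$,

$$f_j(z')-f_j(z)-\nabla f_j(z)^T(z'-z)=\int_0^1\frac{c_j(z+t(z'-z),z)}t\,dt\ge\frac ap\|z'-z\|^p. \tag{A1}$$

Thus $\Delta(x)\le\max_{t\ge0}\{t\|\nabla f_\lambda(x)\|-at^p/p\}$, which is the upper bound in (9).

Finally, let $z=(x+y)/2$ and average (A1) for $z'=x$ and $z'=y$. Since $f_j(y)\le f_j(x)$, we get $f_j(x)-f_j(z)\ge(a/p)(\|x-y\|/2)^p$ for every $j$. This is the lower bound in (9). □

## B Proof of Proposition 4

We construct iterates $x_k=(t_k,z_k)$ that cross the axis $z=0$ at every step, while $t_k$ stays close to 1. Let

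$$\varphi(r)=\frac{|r|}{\sqrt{1-2r+2r^2}},\qquad\text{so that}\quad\frac{|r|}{\sqrt5}\le\varphi(r)\le\sqrt2\,|r|\quad\text{for }|r|\le1. \tag{B1}$$

For a small $z_0>0$, set

$$t_0=1,\qquad r_0=\frac{1+z_0^3}{1+2z_0^3},\qquad\varepsilon=\frac{z_0}{\varphi(r_0)},\qquad K=\frac{27}\varepsilon,\qquad H^0=\frac{12}{\varepsilon^2}\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

Note that $\varepsilon/z_0\to1$ as $z_0\to0$. All the constants implied by $O(\cdot)$ below depend only on $M$, so one sufficiently small $z_0\le1/9$ works for all iterations.

Let $i(k)=\max\{0,k+1-M\}$ be the index of the oldest pair used in $H^{k+1}$. Suppose that valid iterates $x_0,\dots,x_k$ have been constructed, with the following properties.

- (a) For $l\le k$, we have $H^l\nabla f_1(x_l)=\eta_l(r_l,1)^T$ with $|\eta_l|\ge1$, and $\eta_l$, $r_l$, $z_l$ all have sign $(-1)^l$.
- (b) For $l\le k$, we have $|z_l|=\varepsilon\varphi(r_{i(l)})$.
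- (c) For $l<k$, we have $|r_l|/12\le|r_{l+1}|\le|r_l|/7$ and $|z_{l+1}|\le|z_l|$.

These properties hold for $k=0$. With (B1), they imply, for $l\le k$,

$$|r_l|\le7^{-l},\qquad|z_l|\le\sqrt2\,12^{M-1}\varepsilon|r_l|,\qquad K|z_l|\ge\frac{27}{\sqrt5}|r_l|\ge12|r_l|. \tag{B2}$$

We now construct $x_{k+1}$.

*Step 1: the direction.* By (a), for $l\le k$,

$$(\nabla f_2(x_l)-\nabla f_1(x_l))^TH^l\nabla f_1(x_l)=(K-z_l^2)z_l\eta_l>0 .$$

Hence $\lambda^l=(1,0)^T$ is the only solution of the subproblem, and $d_l=-\eta_l(r_l,1)^T$.

For a parameter $y\in[0,|z_k|]$, let $x_{k+1}$ be the point on the ray from $x_k$ along $d_k$ with $z_{k+1}=(-1)^{k+1}y$. Then, for $l\le k$,

$$0<t_l-t_{l+1}=|r_l|\,|z_{l+1}-z_l|\le2z_07^{-l}.$$

So $t_k$ and $t_{k+1}$ lie in $[1-7z_0/3,\,1]$. The estimates in Steps 2 and 3 are uniform in $y$.

*Step 2: the matrix.* For $l\le k$, define

$$\pi_l=z_l^2+z_lz_{l+1}+z_{l+1}^2\in\big[\tfrac34z_l^2,\,z_l^2\big],\qquad N_l=r_l^2+\pi_l=r_l^2(1+O(\varepsilon^2)),$$

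$$e_l=(r_l,1)^T,\qquad\xi_l=(1,-r_l)^T,\qquad w_l=(\pi_l,-r_l)^T/N_l .$$

We have $s_l=(z_{l+1}-z_l)e_l$ and $u_l=(z_{l+1}-z_l)(r_l,\pi_l)^T$. Thus $s_l^Tu_l>0$ and $I-s_lu_l^T/(s_l^Tu_l)=w_l\xi_l^T$, so that

$$\mathcal U_l(X)=(\xi_l^TX\xi_l)\,w_lw_l^T+e_le_l^T/N_l .$$

Write $i=i(k)$. It follows that $H^{k+1}=h_kw_kw_k^T+e_ke_k^T/N_k$, where $h_i,\dots,h_k$ are given by

$$h_i=\xi_i^TH^0\xi_i=\frac{12r_i^2}{z_k^2},\qquad h_{l+1}=\Big(\frac{\pi_l+r_lr_{l+1}}{N_l}\Big)^2h_l+\frac{(r_l-r_{l+1})^2}{N_l}.$$

The value of $h_i$ comes from (b). By (c) and (B2), the coefficient of $h_l$ is $(r_{l+1}/r_l)^2(1+O(\varepsilon^2))$, and the last term is at most 2. The recursion has fewer than $M$ steps, and $z_k^2/r_k^2=O(\varepsilon^2)$. Therefore

$$h_k=\frac{12r_k^2}{z_k^2}(1+O(\varepsilon^2))+O(1)=\frac{12r_k^2}{z_k^2}(1+O(\varepsilon^2)). \tag{B3}$$

*Step 3: the next direction.* Write $\nabla f_1(x_{k+1})=t_{k+1}(1,\zeta)^T$, where $|\zeta|\le2|z_k|^3$. By (B3),

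$$E:=\frac{h_k(\pi_k-r_k\zeta)}{N_k}=\frac{12\pi_k}{z_k^2}+O(\varepsilon),\qquad\text{with }\ \frac{12\pi_k}{z_k^2}\in[9,12].$$

Using (B2), we obtain

$$H^{k+1}\nabla f_1(x_{k+1})=\frac{t_{k+1}}{N_k}\left[E\binom{\pi_k}{-r_k}+(r_k+\zeta)\binom{r_k}1\right]=\binom{1+O(\varepsilon)}{-(E-1+O(\varepsilon))/r_k}.$$

This vector equals $\eta_{k+1}(r_{k+1},1)^T$, where

$$\eta_{k+1}=-\frac{E-1+O(\varepsilon)}{r_k},\qquad r_{k+1}=-\frac{r_k}{E-1+O(\varepsilon)} .$$

For small $\varepsilon$, both quantities of the form $E-1+O(\varepsilon)$ lie in $[7,12]$. So $\eta_{k+1}$ and $r_{k+1}$ satisfy the requirements in (a) and (c) for every $y$. Moreover, $r_{k+1}$ is continuous in $y$.

*Step 4: the step size.* The function $y\mapsto\varepsilon\varphi(r_{i(k+1)})$ is continuous and positive on $[0,|z_k|]$. It is constant if $M\ge2$. If $i(k+1)=i$, its value is $|z_k|$. Otherwise $i(k+1)=i+1$, and (B1) gives

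$$\varepsilon\varphi(r_{i+1})\le\sqrt2\,\varepsilon|r_i|/7\le\varepsilon\varphi(r_i)=|z_k|.$$

The function therefore has a fixed point $y\in(0,|z_k|]$, which we select. Properties (a)–(c), and hence (B2), now hold up to $k+1$.

*Step 5: the Wolfe conditions.* Let $D=t_k-t_{k+1}=|r_k||z_{k+1}-z_k|$. By (6),

$$\delta_k=D\,\big(t_k+|z_k|^3/|r_k|\big)=D(1+O(\varepsilon)).$$

Since $|z_{k+1}|\le|z_k|$, both objectives decrease by at least $(t_k^2-t_{k+1}^2)/2=D(1+O(\varepsilon))\ge\delta_k/2$. This proves (4).

By (B2) and (c), $K|z_{k+1}|\ge12|r_{k+1}|\ge|r_k|$. Thus

$$\nabla f_2(x_{k+1})^Ts_k=|z_{k+1}-z_k|\,\big(K|z_{k+1}|-t_{k+1}|r_k|\big)\ge0,$$

which proves (5).

Next, $\alpha_k=|z_{k+1}-z_k|/|\eta_k|\le2z_0\le2/9$. The second coordinate of $x_k+3s_k$ has modulus at least $2|z_k|$, so

$$f_2(x_k+3s_k)-f_2(x_k)\ge\tfrac32Kz_k^2-3D\ge18|r_k||z_k|-6|r_k||z_k|>0 .$$

By convexity, every $\alpha\ge3\alpha_k$ violates (4). In particular, the unit step is rejected. This completes the induction.

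Finally, $z_k\to0$ by (B2), and $t_k$ decreases to a limit $t_\infty\ge1-7z_0/3>0$. At the limit point $(t_\infty,0)$, both gradients equal $(t_\infty,0)^T\ne0$, so this point is not Pareto-stationary. □
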